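# Lighter RUMs: The Quadratic Barrier Ends at Error One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Random Utility Model* (RUM) on $n$ items draws a random permutation and, from any offered slate, selects the highest-ranked item. Approximating the winner distribution of every slate is known to require $\Omega(n^2)$ bits when the total variation error is a constant below $1/4$.

We determine exactly how far this quadratic barrier extends. For every constant error below $1/2$, the optimal size is $\Theta(n^2)$ bits. From error $1/2$ onward, $o(n^2)$ bits suffice. The saving cannot be polynomial: $n^{2-o(1)}$ bits are necessary for every constant error below $1$.

Mixtures of multinomial logits have no such threshold. They need $\Theta(n)$ components for every constant error below $1$.

## 1. Introduction

Random utility models describe a population of rational users. Each user ranks a universe of $n$ items and picks the best one available. A RUM thus specifies a distribution on each of exponentially many slates, and it is natural to ask how much must be stored to recover all of them approximately.

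McFadden & Train (2000) proved that mixtures of multinomial logits (MNLs) approximate every RUM, and Chierichetti et al. (2018) bounded the number of components by $O(n^2)$. The closest work to this paper is that of Chierichetti et al. (2021). They showed that $O(\epsilon^{-2}n^2\log n)$ bits suffice for total variation error $\epsilon$ on every slate. For constant $\epsilon<1/4$, they also showed that $\Omega(n^2)$ bits, and $\Omega(n/\log n)$ MNL components, are necessary.

These lower bounds leave out all errors between $1/4$ and $1$. Such errors are far from trivial to achieve: on a large slate, an uninformed guess can have error close to $1$. The question is whether the constant $1/4$ is an artifact of the proof, or whether coarse approximations really are cheaper.

**Our Results.** Both turn out to be true, and the transition occurs at $1/2$. Let $b(n,\epsilon)$ be the optimal number of bits, and fix $\epsilon$.

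- For $\epsilon>1/2$, we have $b(n,\epsilon)\le n^2/2^{\Omega_\epsilon(\log^* n)}$ (Theorem 8). At the boundary, $b(n,1/2)=o(n^2)$ (Theorem 9).
- For $\epsilon<1/2$, we have $b(n,\epsilon)=\Omega((1-2\epsilon)^3n^2)$ (Theorem 10). The order in $n$ is tight.
- For every $\epsilon<1$, we have $b(n,\epsilon)\ge(1-\epsilon)^3n^2/2^{O(\sqrt{\log n})}$ (Theorem 11).
- For every $\epsilon<1$, MNL mixtures need $\Omega((1-\epsilon)^3n)$ components (Theorem 13).

The constant $1/2$ arises as follows. Call an item *light* in a slate if it rarely wins there. We show that most light winners can be found by remembering only $o(n)$ items of each sampled permutation. Most other winners lie in a small sub-slate that the decoder can identify. Each permutation therefore yields two guesses for its winner, and usually one of them is right. Choosing between them by a coin flip gives error about $1/2$, and beating the coin by a constant takes $\Omega(n^2)$ bits.

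Our bounds concern space only. We make no claim of polynomial running time, and the subquadratic representation is a data structure that need not itself be a RUM.

Section 2 fixes notation and states two known tools. Section 3 compresses collections of permutations, and Section 4 builds the subquadratic representation. Section 5 proves the lower bounds, Section 6 treats MNL mixtures, and Section 7 discusses related work.

## 2. Preliminaries

**Distributions.** For distributions $P,Q$ on a finite set $S$,
$$|P-Q|_{\rm tv}=\max_{S'\subseteq S}\big(P(S')-Q(S')\big)=1-\sum_{i\in S}\min(P(i),Q(i)).$$
We write $\log$ for the binary logarithm and $\log^*$ for the iterated logarithm. Entropy and mutual information use natural logarithms.

**RUMs and MNLs.** A *slate* is a non-empty subset of $[n]$. For a permutation $\pi$, let $\pi(i)\in[n]$ be the position of item $i$, with higher positions preferred. The *winner* $\pi(S)$ is the highest item of $S$. A RUM $D$ is a distribution on permutations, and $D_S$ is the law of $\pi(S)$ for $\pi\sim D$.

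An MNL has weights $w_i>0$ and selects $i\in S$ with probability $w_i/\sum_{j\in S}w_j$. A mixture first draws an MNL from a fixed distribution.

**Sketches.** An *$\epsilon$-sketch* encodes every RUM $D$ on $[n]$ by a bit string of fixed length. From the string and any slate $S$, a decoder must return a distribution $Q_S$ on $S$ with $|D_S-Q_S|_{\rm tv}\le\epsilon$. The minimum length is $b(n,\epsilon)$. We write $b_k(n,\epsilon)$ when only slates of size at most $k$ are queried.

**Sampling and Committees.** The first tool is the sampling argument of Chierichetti et al. (2021). It follows from Hoeffding's inequality and a union bound over the at most $(2en/k)^k$ pairs $S'\subseteq S$ with $|S|\le k$.

**Fact 1.** *Let $1\le k\le n$ and $0<\delta<1$. There is $m=O(\delta^{-2}k\log(2n/k))$ such that every RUM is within total variation $\delta$, on all slates of size at most $k$, of the uniform distribution on some multiset of $m$ permutations.*

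The second tool is the approximately stable committee theorem of Jiang et al. (2020, Theorem 1), specialized to unit weights and to preferences given by a maximum.

**Fact 2.** *Let $V$ be a finite set of voters. Each $v\in V$ assigns a score $u_v(c)\ge0$ to each member $c$ of a finite non-empty set of candidates. Put $u_v(W)=\max_{c\in W}u_v(c)$. For every integer $K\ge1$, there is a non-empty set $W$ of at most $K$ candidates such that, for every non-empty set $W'$ of candidates,*
$$|\{v:u_v(W')>u_v(W)\}|\le 32\,|V|\,|W'|/K.$$

## 3. Compressing Permutations Jointly

The saving in Section 4 is much smaller than $\log n$, so we cannot afford to store a position for each item. In this section we show that a constant number of bits per item is enough if the permutations share a list of reference slates.

We start from a form of the standard fact that a vertex of a Minkowski sum decomposes uniquely.

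**Observation 3.** *Suppose a decoder knows non-empty sets $F_1,\dots,F_K\subseteq X$. Their maxima under an unknown linear order on $X$ can be conveyed in $|X|+K$ bits.*

*Proof.* Send, in unary, the number of sets won by each element. Suppose two orders $\pi,\pi'$ give the same counts, with maxima $x_j$ and $x'_j$. Then $\sum_j\pi(x_j)=\sum_j\pi(x'_j)$, while $\pi(x_j)\ge\pi(x'_j)$ for every $j$. Hence $x_j=x'_j$ for every $j$. □

**Lemma 4.** *Let $d\ge 1$ and $0<\delta<1$. Suppose the decoder knows a non-empty family $\mathcal S$ of slates and sets $E_1,\dots,E_m\subseteq[n]$ of size at most $d$. For any permutations $\pi_1,\dots,\pi_m$, one can convey linear orders $\sigma_t$ on $E_t$ in $O(\delta^{-1}d(m+\log|\mathcal S|))$ bits with the following guarantee. For each $S\in\mathcal S$, at most $\delta m$ indices $t$ have $S\cap E_t\ne\varnothing$ and $\sigma_t(S\cap E_t)\ne\pi_t(S\cap E_t)$.*

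*Proof.* Add a dummy item to every $E_t$ and every slate, and rank it last. For each $t$, we maintain a linearly ordered partition of $E_t$ into internally ordered *blocks*. Concatenating the blocks gives the current order on $E_t$. The decoder knows the blocks and their internal orders, but not the order among blocks.

Initially the blocks are singletons, ordered by $\pi_t$. The lowest block, which contains the dummy, is the *root*. The others are *proper*. We run rounds $r=0,\dots,\lfloor\log d\rfloor$. At the start of round $r$, each $t$ will have at most $d2^{-r}$ proper blocks.

*One round.* Let $\mathrm{first}_t(S)$ be the highest block that meets $S$. If it is proper, let $\mathrm{second}_t(S)$ be the next highest block that meets $S$.

Create a voter $(t,B)$ for each $t$ and each of its proper blocks $B$. The candidates are the slates in $\mathcal S$. If $\mathrm{first}_t(S)=B$, the voter's score for $S$ is the position of $\mathrm{second}_t(S)$ in the block order, with the root at position $1$. Otherwise the score is $0$. Apply Fact 2 with
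$$K_r=\lceil128\,\delta^{-1}d\,(2/3)^r\rceil,$$
and write the resulting committee $W_r$ as a list of exactly $K_r$ slates, repeating some if necessary.

The *parent* of a proper block $B$ is the highest $\mathrm{second}_t(S)$ over the slates $S\in W_r$ with $\mathrm{first}_t(S)=B$. If there is no such slate, the parent is the root. Parents are lower than their children, so we obtain a rooted tree for each $t$.

Split the proper blocks by the parity of their depth and take the larger class, choosing odd depth in a tie. Move each block of this class down and merge it with its parent, placing it above the parent's items. Siblings are stacked in order of their smallest item labels. The parent of a moved block does not move, and the number of proper blocks at least halves.

After the last round only the root remains. Its internal order, without the dummy, is $\sigma_t$.

*Length.* In round $r$, we send $W_r$ in $K_r\lceil\log|\mathcal S|\rceil$ bits. For each $t$, two uses of Observation 3 convey the first and second blocks of the slates in $W_r$. Another $K_r$ bits mark, for each proper block that is first in some slate of $W_r$, one slate that determines its parent. The decoder can now carry out the merges.

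This costs $O(d2^{-r}+K_r)=O(K_r)$ bits for each $t$. Since $\sum_rK_r=O(d/\delta)$, the total length is as claimed.

*Error.* Fix $S\in\mathcal S$, an index $t$ and a round, and let $B=\mathrm{first}_t(S)$. Blocks only move down, and internal orders are preserved. So if $B$ does not move, the winner of $S\cap E_t$ is unchanged.

Suppose $B$ moves to its parent $B'$ and $\mathrm{second}_t(S)$ is not above $B'$. Every other block meeting $S$ is either $B'$, which ends up beneath $B$, or is lower than $B'$ and stays lower. Again the winner is unchanged.

In the remaining case, $\mathrm{second}_t(S)$ is above $B'$, so voter $(t,B)$ strictly prefers $\{S\}$ to $W_r$. By Fact 2, this happens for at most
$$32\,md2^{-r}/K_r\le(\delta m/4)(3/4)^r$$
indices $t$. Summing over the rounds gives at most $\delta m$. □

We need two consequences.

**Corollary 5.** *(i) For $1\le k\le n$ and $0<\delta<1$, $b_k(n,\delta)=O(\delta^{-3}nk\log(2n/k))$.*

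*(ii) Given $m\le n$ permutations $\pi_t$ of $[n]$, one can convey permutations $\sigma_t$ in $O(nm\log(2n/m))$ bits such that, on every slate $S$, at most $m/8$ indices have $\sigma_t(S)\ne\pi_t(S)$.*

*Proof.* For (i), apply Fact 1 and Lemma 4, each with error $\delta/2$. Take $E_t=[n]$, and let $\mathcal S$ consist of the slates of size at most $k$.

For (ii), apply Lemma 4 with $E_t=[n]$ and $\delta=1/8$ to the slates of size at most $2m$. Here $\log|\mathcal S|=O(m\log(2n/m))$. For an arbitrary slate $S$, the sub-slate $\{\pi_t(S),\sigma_t(S):t\in[m]\}$ belongs to $\mathcal S$. It has the same winners as $S$ under all $2m$ permutations. □

## 4. A Subquadratic Representation

Fix permutations $\pi_1,\dots,\pi_m$ and an integer $k$. An item $i\in S$ is *light in $S$* if at most $m/k$ indices $t$ have $\pi_t(S)=i$. Otherwise it is *heavy*. Each slate has fewer than $k$ heavy items.

The main step is to show that, for some $k=o(n)$, one set of $k$ items per permutation covers most light winners of every slate. We choose these sets greedily and bound the number of steps by an entropy increment, in the spirit of Fox (2011).

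**Lemma 6.** *There is an absolute constant $c>0$ for which the following holds. Let $0<\gamma\le1/2$ and let $k$ be an integer with $\gamma^{-1}n\,2^{-c\gamma\log^*n}<k\le n$. For any $\pi_1,\dots,\pi_m$, there are sets $E_1,\dots,E_m\subseteq[n]$ of size at most $k$ such that, for every slate $S$,*
$$|\{t:\pi_t(S)\text{ is light in }S\text{ and }\pi_t(S)\notin E_t\}|\le\gamma m.$$

*Proof.* Begin with empty sets. While some slate $S$ violates the conclusion, select exactly $g=\lceil\gamma m\rceil$ offending indices $t$, and add $\pi_t(S)$ to $E_t$ for each of them. It suffices to show that this process cannot last $k$ steps.

Suppose it does, using slates $S_1,\dots,S_k$. Let $\Gamma$ be the set of pairs $(a,t)$ such that $t$ was selected at step $a\in[k]$, and put $w(a,t)=\pi_t(S_a)$. Then $|\Gamma|=gk\ge\gamma mk$. For fixed $t$, the items $w(a,t)$ with $(a,t)\in\Gamma$ are distinct, since each was new when it was added.

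Draw $(A,T)$ uniformly from $\Gamma$ and let $J=w(A,T)$. Then $A$ is uniform on $[k]$. By lightness,
$$\Pr[J=i\mid A=a]\le\frac{m/k}{g}\le\frac1{\gamma k}.$$
So $J$ has entropy at most $\ln n$, and conditional entropy at least $\ln(\gamma k)$ given $A$. Setting $\rho=n/(\gamma k)\ge2$, we get $I(A;J)\le\ln\rho$.

For a partition $\mathcal P$ of $[k]$, let $\mathcal P(a)$ be the part containing $a$, and define
$$\Phi(\mathcal P)=I(\mathcal P(A);J)\in[0,\ln\rho].$$

*Claim. If $\mathcal P$ has $M\le\gamma k/4$ parts, then it has a refinement $\mathcal P'$ with at most $M2^{\lceil4M\rho\rceil}$ parts and $\Phi(\mathcal P')\ge\Phi(\mathcal P)+\gamma/32$.*

To prove the claim, take a part $X$ and an index $t$. List the $a\in X$ with $(a,t)\in\Gamma$ in increasing order of the position of $w(a,t)$ in $\pi_t$. Let $B(X,t)$ consist of the first $\lceil\gamma|X|/4\rceil$ entries, or of the whole list if it is shorter. Call $(a,t)\in\Gamma$ *high* if $a\notin B(\mathcal P(a),t)$. The number of pairs that are not high is at most
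$$m(\gamma k/4+M)\le\gamma mk/2\le|\Gamma|/2.$$

Say that $t$ *separates* $(X,i)$ if some high pair $(a,t)$ has $a\in X$ and $w(a,t)=i$. In that case,
$$|B(X,t)|\ge\gamma|X|/4,\qquad\text{and}\qquad i\notin S_{a'}\ \text{ for all }a'\in B(X,t).\tag{1}$$
The second assertion holds because $\pi_t$ ranks $i$ strictly above its winner in $S_{a'}$.

By distinctness, the number of indices separating $(X,i)$ equals the number of high pairs with $a\in X$ and $w(a,t)=i$. Call $(X,i)$ *popular* if this number is at least $|\Gamma|/(4Mn)$, which is at least $m/(4M\rho)$. There are $Mn$ pairs $(X,i)$, so the unpopular ones account for at most $|\Gamma|/4$ high pairs. Hence $(\mathcal P(A),J)$ is popular with probability at least $1/4$.

Sample $\lceil4M\rho\rceil$ indices independently and uniformly from $[m]$. Each popular pair is separated by a sampled index with probability at least $1-1/e>1/2$. We can therefore fix a sample for which $(\mathcal P(A),J)$ is separated by a sampled index with probability at least $1/8$. Form $\mathcal P'$ by splitting each part $X$ according to membership in the sets $B(X,t)$, for all sampled $t$.

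By the chain rule, $\Phi(\mathcal P')-\Phi(\mathcal P)=I(\mathcal P'(A);J\mid\mathcal P(A))$. This is the expectation, over $(X,i)$ distributed as $(\mathcal P(A),J)$, of
$$\mathrm{KL}\big(\text{law of }\mathcal P'(A)\text{ given }A\in X,\,J=i\ \big\|\ \text{law of }\mathcal P'(A)\text{ given }A\in X\big).$$
Suppose a sampled $t$ separates $(X,i)$. By (1), the parts contained in $B(X,t)$ have probability $0$ under the first law and at least $\gamma/4$ under the second. The divergence is then at least $-\ln(1-\gamma/4)\ge\gamma/4$. Divergences are non-negative, so the expectation is at least $\gamma/32$. This proves the claim.

Apply the claim repeatedly, starting from the trivial partition. Since $\Phi\le\ln\rho$, within $32\gamma^{-1}\ln\rho$ refinements we reach a partition with $M>\gamma k/4$, that is, with $M\rho>n/4$. The quantity $u=M\rho$ starts at $\rho$, and one refinement raises it to at most $u2^{4u+1}\le2^{6u}$. Each refinement thus increases $\log^*u$ by $O(1)$, so
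$$\log^*n\le\log^*\rho+O(1+\gamma^{-1}\ln\rho)\le C\gamma^{-1}\log\rho$$
for an absolute constant $C$. With $c=1/C$, this contradicts the hypothesis $\rho<2^{c\gamma\log^*n}$. □

The decoder does not know which items of a slate are heavy. A second use of Fact 2 removes the need to know: we find a small sub-slate that withstands every set of $k$ challengers.

**Lemma 7.** *Fix $0<\gamma\le1/2$. Every RUM $D$ can be encoded in $O_\gamma(n^2\,2^{-(c\gamma/2)\log^*n})$ bits so that, for each slate $S$, the decoder returns a distribution $P_S$ on $S$ with*
$$P_S(S')\ge\tfrac12D_S(S')-4\gamma\qquad\text{for all }S'\subseteq S.$$

*Proof.* Put $k=\lfloor\gamma^{-1}n2^{-c\gamma\log^*n}\rfloor+1$ and $h=\lceil32k/\gamma\rceil$. We may assume $h+k\le n$, because Corollary 5(i) handles the finitely many other values of $n$. By Fact 1, there is a uniform distribution $U$ on $m=O(n/\gamma^2)$ permutations $\pi_t$ that is within $\gamma$ of $D$ on all slates. We store:

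1. the sets $E_t$ from Lemma 6;
2. the orders $\sigma_t$ from Lemma 4, with $d=k$, $\delta=\gamma$ and $\mathcal S$ the family of all slates;
3. a $\gamma$-sketch $\widetilde U$ of $U$ for slates of size at most $h+k$, from Corollary 5(i).

These take $O(mk\log(2n/k))$, $O_\gamma(k(m+n))$ and $O_\gamma(nk\log(2n/k))$ bits, respectively. The total is $O_\gamma(n^22^{-c\gamma\log^*n}\log^*n)$, which is within the stated bound.

*Decoding.* Given $S$, find the lexicographically first non-empty $H\subseteq S$ with $|H|\le h$ such that
$$\widetilde U_{H\cup Z}(Z\setminus H)\le2\gamma\qquad\text{for all }Z\subseteq S\text{ with }|Z|\le k.\tag{2}$$
To see that such an $H$ exists, apply Fact 2 with voters $[m]$, candidates $S$, scores $\pi_t(i)$ and $K=h$. The resulting $H$ satisfies $U_{H\cup Z}(Z\setminus H)\le32k/h\le\gamma$ for all these $Z$, which implies (2).

Let $e_t=\sigma_t(S\cap E_t)$, or let $e_t=\min S$ if the intersection is empty. Let $G$ be the law of $e_t$ for uniform $t\in[m]$. Return
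$$P_S=\tfrac12\big(\widetilde U_H+G\big).$$

*Accuracy.* Let $Z$ be the set of heavy items of $S$. Suppose $\pi_t(S)\notin\{\pi_t(H),e_t\}$. Then $\pi_t(S)\notin H$, and one of the following holds.

- $\pi_t(S)\in Z\setminus H$. Then $\pi_t(H\cup Z)=\pi_t(S)\in Z\setminus H$. By (2) and the accuracy of $\widetilde U$, this holds for at most $3\gamma m$ indices.
- $\pi_t(S)$ is light and lies outside $E_t$. By Lemma 6, this holds for at most $\gamma m$ indices.
- $\pi_t(S)\in E_t$. Then $\pi_t(S\cap E_t)=\pi_t(S)\ne e_t$. By Lemma 4, this holds for at most $\gamma m$ indices.

Hence $U_S(S')\le U_H(S')+G(S')+5\gamma$ for every $S'\subseteq S$. Replacing $U_S$ by $D_S$ and $U_H$ by $\widetilde U_H$ gives $D_S(S')\le2P_S(S')+7\gamma$. □

**Theorem 8.** *There is an absolute constant $c'>0$ such that, for each fixed $1/2<\epsilon<1$,*
$$b(n,\epsilon)=O_\epsilon\big(n^2\,2^{-c'(\epsilon-1/2)\log^*n}\big).$$

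*Proof.* Use Lemma 7 with $\gamma=(\epsilon-1/2)/4$. For all $S'\subseteq S$, we have $D_S(S')-P_S(S')\le1/2+4\gamma=\epsilon$. □

To reach error exactly $1/2$, note that $P_S$ is at its worst on events of probability close to $1$. A small sample of permutations is enough to recognize such events.

**Theorem 9.** *For each $0<\beta<1$ there is $\epsilon_\beta<1/2$ such that, for all sufficiently large $n$,*
$$b(n,\epsilon_\beta)\le C'\beta\log(2/\beta)\,n^2,$$
*where $C'$ is an absolute constant. In particular, $b(n,1/2)=o(n^2)$.*

*Proof.* Put $m=\lceil\beta n\rceil$ and $\theta=2^{-8}4^{-8/\beta}$, and draw $m$ independent permutations from $D$. If $D_S(S')\le\theta$, the probability that at least $m/8$ of their winners in $S$ lie in $S'$ is at most $2^m\theta^{m/8}\le4^{-n}$. There are at most $3^n$ pairs $S'\subseteq S$, so some sample avoids all these events.

Compress this sample by Corollary 5(ii). In $O(\beta\log(2/\beta)n^2)$ bits, we obtain a RUM $R$ with
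$$D_S(S')\le\theta\ \Longrightarrow\ R_S(S')\le1/4.\tag{3}$$
Also store the encoding of Lemma 7 with $\gamma=\theta/64$, which takes $o(n^2)$ bits for fixed $\beta$. Return $Q_S=(1-\theta/2)P_S+(\theta/2)R_S$.

Fix $S'\subseteq S$ and put $p=D_S(S')$. Lemma 7 gives $(1-\theta/2)P_S(S')\ge p/2-\theta/4-\theta/16$. Therefore
$$p-Q_S(S')\le\frac p2+\frac{5\theta}{16}-\frac\theta2R_S(S').$$
If $p\le1-\theta$, the right side is at most $1/2-3\theta/16$. Otherwise, (3) applied to $S\setminus S'$ gives $R_S(S')\ge3/4$, and the right side is at most $1/2-\theta/16$. So we can take $\epsilon_\beta=1/2-\theta/16$.

Finally, $b(n,1/2)\le b(n,\epsilon_\beta)$ for every $\beta$, and $\beta\log(2/\beta)\to0$ as $\beta\to0$. □

## 5. Lower Bounds for Large Errors

In this section we first show that the quadratic barrier holds all the way up to $1/2$. We then limit what can be saved beyond it.

For the first bound, we construct a family of RUMs in which every sufficiently dense subfamily contains two members at distance nearly $1$.

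**Theorem 10.** *Let $0<\epsilon<1/2$, $\lambda=1-2\epsilon$ and $n\ge6/\lambda$. Then $b(n,\epsilon)\ge\lambda^3n^2/288$. The bound holds even if the decoder only has to estimate each individual probability $D_S(i)$ to within $\epsilon$.*

*Proof.* Put $L=\lceil2/\lambda\rceil\le3/\lambda$, $m=\lfloor n/(2L)\rfloor$ and $s=\lfloor n/2\rfloor$. Then $N=sm\ge\lambda n^2/36$. We use $s$ *data items* $j\in[s]$ and $mL$ *markers* $(t,\ell)\in[m]\times[L]$.

A matrix $y\in[L]^{s\times m}$ defines a RUM $D^y$ that is uniform on $m$ permutations. The $t$th permutation gives utility $y_{j,t}$ to data item $j$, utility $\ell+1/2$ to marker $(t,\ell)$, and utility $0$ to all other items. Ties are broken by a fixed rule.

Suppose $D^y$ and $D^{y'}$ have the same encoding. For $j\in[s]$, consider the slate
$$\{j\}\cup\{(t,y_{j,t}):t\in[m]\}.$$
Under $D^y$, item $j$ never wins. Under $D^{y'}$, it wins in the $t$th permutation exactly when $y'_{j,t}>y_{j,t}$. The two winning probabilities differ by at most $2\epsilon$. Summing over $j$,
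$$|\{(j,t):y'_{j,t}>y_{j,t}\}|\le2\epsilon N.\tag{4}$$

If the sketch has $b$ bits, some encoding is shared by a set $\mathcal A$ containing at least a $2^{-b}$ fraction of the matrices. Let $f$ denote Hamming distance to $\mathcal A$. Let $Y$ be a uniform matrix and put $\mu=\mathrm E f(Y)$. Changing one entry changes $f$ by at most $1$, so the bounded differences inequality (McDiarmid, 1989) gives
$$2^{-b}\le\Pr[f(Y)=0]\le e^{-2\mu^2/N}.\tag{5}$$

Obtain $Y'$ from $Y$ by adding $1$ to each entry, cyclically in $[L]$. Then $Y'$ is also uniform, and it exceeds $Y$ in $(1-1/L)N$ entries in expectation. Replace $Y$ and $Y'$ by nearest members $y,y'$ of $\mathcal A$. This affects at most $f(Y)+f(Y')$ of the comparisons. Taking expectations in (4),
$$(1-1/L)N-2\mu\le2\epsilon N.$$
Thus $\mu\ge\lambda N/4$, and (5) yields $b\ge\lambda^2N/8\ge\lambda^3n^2/288$. □

Beyond $1/2$, the proof of Lemma 7 suggests hiding information in light winners. We do so using lattice points on a sphere, following Behrend (1946).

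**Theorem 11.** *Let $0<\eta<1$ and $n\ge20/\eta$. Then*
$$b(n,1-\eta)\ge\eta^3n^2\,2^{-O(\sqrt{\log n})},$$
*with an absolute implied constant.*

*Proof.* Put $L=\lceil4/\eta\rceil\le5/\eta$, $N=n/L\ge4$, $d=\lceil\sqrt{\log N}\rceil$ and $q=\lfloor N^{1/d}/2\rfloor$. Then $N^{1/d}/4\le q\le2^d$. The squared norm takes at most $dq^2$ values on $[q]^d$. So some set $V\subseteq[q]^d$ of $m\ge q^d/(dq^2)$ vectors has constant norm.

The items are the pairs $(x,\ell)\in[2q]^d\times[L]$, of which there are at most $n$. Any unused items are ranked last. A function $z:[q]^d\times V\to[L]$ defines a RUM that is uniform on permutations $\pi_v$, $v\in V$. In $\pi_v$, item $(x,\ell)$ has utility $\langle v,x\rangle$, plus a bonus of $1/2$ if $x-v\in[q]^d$ and $\ell=z(x-v,v)$. Ties are broken by a fixed rule.

For $a\in[q]^d$, let $S_a=(a+V)\times[L]$. For distinct $v,v'\in V$, the integer $\langle v,v-v'\rangle=\|v-v'\|^2/2$ is positive. Hence
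$$\pi_v(S_a)=(a+v,\,z(a,v)),$$
and the winner of $S_a$ is uniform on these $m$ distinct items.

Fix a bit string, with decoded distributions $Q_S$, and choose $z$ uniformly. The variables
$$X_{a,v}=\min\big(1,\ m\,Q_{S_a}(a+v,z(a,v))\big)$$
are independent and lie in $[0,1]$. For each $a$, we have $\sum_v\mathrm EX_{a,v}\le m/L\le\eta m/4$.

If the string approximates the RUM to within $1-\eta$, then $\sum_vX_{a,v}\ge\eta m$ for every $a$. Put $\Lambda=\eta mq^d$. Since $2^x\le1+x$ on $[0,1]$, Markov's inequality gives
$$\Pr\Big[\sum_{a,v}X_{a,v}\ge\Lambda\Big]\le2^{-\Lambda}\prod_{a,v}(1+\mathrm EX_{a,v})\le2^{-\Lambda}e^{\Lambda/4}\le2^{-\Lambda/2}.$$
Every $z$ must be served by some string, so
$$b(n,1-\eta)\ge\frac\Lambda2\ge\frac{\eta\,q^{2d}}{2dq^2}\ge\frac{\eta N^2}{2d\,64^d}.$$
The claim follows from $N\ge\eta n/5$. □

Together with Theorems 8 and 9, and Corollary 5(i) for $k=n$, these bounds locate the threshold.

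**Corollary 12.** *Fix $0<\epsilon<1$. If $\epsilon<1/2$, then $b(n,\epsilon)=\Theta(n^2)$. If $\epsilon\ge1/2$, then $n^{2-o(1)}\le b(n,\epsilon)=o(n^2)$.*

## 6. No Threshold for MNL Mixtures

Mixtures of $O(n/\epsilon^2)$ MNLs approximate every RUM to within $\epsilon$ (Chierichetti et al., 2021, Corollary 9). In this section we show that linearly many components are needed at every constant error below $1$.

The obstacle is that adding a few items to a slate usually changes the probabilities of a small mixture very little. In a RUM, the same addition can eliminate a winner entirely.

**Theorem 13.** *Let $0<\eta<1$ and $n\ge49/\eta^2$. There is a RUM $D$ such that every MNL mixture within total variation $1-\eta$ of $D$ on all slates has at least $\eta^3n/196$ components.*

*Proof.* Put $r=\lceil6/\eta\rceil\le7/\eta$, $L=r^2$ and $m=\lfloor n/L\rfloor\ge\eta^2n/98$. Use items $(j,\ell)\in[m]\times[L]$. Let $D$ be uniform on $m$ permutations, the $j$th of which has $(j,L)\succ\dots\succ(j,1)$ at the top.

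For $x\in[L]^m$, let $S_x=\{(j,\ell):\ell\le x_j\}$. Then $D_{S_x}$ is uniform on the items $(j,x_j)$. So an approximating mixture $Q$, with $\tau$ components, satisfies
$$\eta\le\sum_{j=1}^m\min\big(1/m,\ Q_{S_x}(j,x_j)\big)\qquad\text{for all }x.\tag{6}$$

Fix $s\in\{0,\dots,r-1\}$. Call $j$ *critical* for $y\in[L]^m$ if $y_j>s$ and, in some component, the items $(j,\ell)$ with $y_j-s<\ell\le y_j$ carry more than half the weight of $S_y$. Each component makes at most one index critical, so $y$ has at most $\tau$ critical indices.

Suppose $x_j\le L-s$, and obtain $y$ from $x$ by increasing coordinate $j$ by $s$. If $j$ is not critical for $y$, then $S_x$ has at least half the weight of $S_y$ in every component. Hence
$$Q_{S_x}(j,x_j)\le2\,Q_{S_y}(j,y_j-s).$$

Average (6) over uniform $x$, making the injective substitution $x\mapsto y$ separately in each summand. The terms with $x_j>L-s$ contribute at most $s/L$, and the critical terms contribute at most $\tau/m$. Thus, for uniform $y$,
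$$\eta\le\frac sL+\frac\tau m+2\,\mathrm E_y\sum_{j:\,y_j>s}Q_{S_y}(j,y_j-s).$$

Now average over $s$. For fixed $y$, the items $(j,y_j-s)$ are distinct, so their probabilities sum to at most $1$. This gives $\eta\le\tau/m+3/r\le\tau/m+\eta/2$. Therefore $\tau\ge\eta m/2\ge\eta^3n/196$. □

## 7. Related Work

The marker items in Theorem 10 descend from the sieve RUMs of Chierichetti et al. (2021). Chierichetti et al. (2026) studied $\ell_\infty$ error and derived an $\Omega(n^2/\epsilon^2)$ bound from the itemset sketching results of Liberty et al. (2016). That bound concerns small errors, since the constant answer $1/2$ already has $\ell_\infty$ error at most $1/2$. They also gave an elementary quadratic bound at error $0.05$, using slates that depend on the instance. Theorem 10 borrows this device and reaches every constant $\ell_\infty$ error below $1/2$.

Lemma 6 is an ordered relative of the induced matching theorem of Ruzsa & Szemerédi (1978). The idea of using an entropy increment to obtain a tower of logarithmic height is due to Fox (2011). Theorem 11 follows the use of Behrend's construction by Ruzsa & Szemerédi; see also the geometric constructions of Alon et al. (2012).

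Fact 2 was developed by Jiang et al. (2020) for fair committee selection. The halving of blocks in Lemma 4 is modeled on Borůvka's contraction step for spanning trees.

## 8. Conclusions

A quadratic number of bits is necessary to approximate a RUM at constant error exactly when that error is below $1/2$. For all larger constant errors below $1$, the size is subquadratic but its exponent is still $2$. MNL mixtures need linearly many components throughout.

Two questions remain open. Above the threshold, the factor that can be saved lies between $2^{\Omega(\log^*n)}$ and $2^{O(\sqrt{\log n})}$, and we do not determine it. We also do not know whether a subquadratic sketch can be built and queried in polynomial time.
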